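# Lower Bounds for the Fault–Tolerant Facility Location Problem with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In metric fault–tolerant facility location, each demand point pays a weighted sum of the distances to its closest few open facilities. Guha, Meyerson and Munagala showed that for non-increasing weights, greedy improvement works as well as it does without fault tolerance. We show that with arbitrary non-negative weights the problem is strictly harder than classical facility location, unless P = NP. It is NP-hard to approximate within 1.468, while the classical threshold is 1.463…. We also determine, up to an additive constant, the factor on the facility cost needed to obtain a factor $1+\epsilon$ on the assignment cost. It is $2\ln(1/\epsilon)-\ln\ln(1/\epsilon)$, asymptotically twice the factor that suffices for non-increasing weights. Both lower bounds hold when every demand point pays only for its $r$-th closest open facility, for a sufficiently large constant $r$.

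## 1 Introduction

A network that must survive failures assigns each demand point to several facilities, and its designer has to decide how to price the backups. Guha, Meyerson and Munagala [10] charge a weighted sum of the distances, with weights that do not increase from the closest facility to the farthest. This suits an expected routing cost. It does not suit a demand point that must provision for the worst case. A sensor with a fixed transmission radius, for example, pays for the distance to its last backup and for nothing else [11].

The analysis in [10] suggests that fault tolerance has little effect on approximability. In particular, it carries the greedy improvement step of classical facility location over with no loss. Hajiaghayi, Hu, Li, Li and Saha [11] later showed that a constant factor is possible for arbitrary weights. We ask how far the agreement with the classical problem extends to this setting.

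We show that it fails. With arbitrary weights, a factor of 1.468 is NP-hard (Theorem 4.1), whereas the classical problem has a factor 1.463… algorithm [12, 16]. Moreover, no point of the optimal classical tradeoff between facility and assignment costs is attainable unless P = NP (Theorem 4.2).

The difference grows as we ask for a more accurate assignment cost. For non-increasing weights, greedy improvement obtains a factor $1+\epsilon$ on the assignment cost with a factor $\ln(1/\epsilon)+O(1)$ on the facility cost. For arbitrary weights we prove that $2\ln(1/\epsilon)-\ln\ln(1/\epsilon)-2$ is NP-hard (Theorem 4.3). We match this bound up to an additive constant, for all metrics, weights and requirements (Theorem 5.1).

These lower bounds use a large constant number of backups. With just one backup, we obtain a separation when no loss is allowed on the facility cost (Theorem 4.4).

Our instances combine two kinds of demand points. The first kind behaves as in set cover, and penalizes solutions that open few facilities. The second kind benefits only when many facilities near it are open together. A planted solution serves a fraction $1/x$ of these points at no extra cost, while a solution that cannot exploit the planted structure must open about $x$ times as many facilities before it serves a noticeable fraction. We mix many values of $x$, so that no number of open facilities is a good choice.

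## 2 Problem Statement

The input consists of facilities $\mathcal F$ and demand points $\mathcal D$ in a metric $c$. Facility $i$ can be opened once, at cost $f_i\ge0$. Demand point $j$ has a requirement $r_j$ and weights $w_j^{(1)},\dots,w_j^{(r_j)}\ge0$, in no particular order. A solution is a set $S\subseteq\mathcal F$ with $|S|\ge\max_j r_j$. Writing $c_j^{(r)}(S)$ for the distance from $j$ to the $r$-th closest member of $S$, we minimize the sum of

$$F(S)=\sum_{i\in S}f_i\qquad\text{and}\qquad C(S)=\sum_j\sum_{r\le r_j}w_j^{(r)}c_j^{(r)}(S).$$

For $\alpha,\beta\ge1$, an *$(\alpha,\beta)$-approximation* is a solution $S$ with

$$F(S)+C(S)\le\alpha F(O)+\beta C(O)$$

for every solution $O$. A factor $\rho$ approximation is the case $\alpha=\beta=\rho$.

All our lower bounds hold on the following instances.

**Definition 2.1** *In a* simple $r$-instance, *all requirements equal $r$, every weight vector has the form $(0,\dots,0,d_j)$, all opening costs are equal, and every distance between a facility and a demand point is 1 or 3. We call $d_j$ the demand of $j$.*

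### 2.1 Previous Results

Guha and Khuller [9] proved that classical facility location is hard to approximate below the root $1.463\ldots$ of $\alpha=1+2e^{-\alpha}$. Jain, Mahdian and Saberi [13] extended this to pairs with $\beta<1+2e^{-\alpha}$. These bounds are now known to be tight. Building on [4, 16], Hajiaghayi, Mahdian and Mirrokni attain the root, and their Theorems 2.1 and 4.1 give the pair $(\alpha,1+2e^{-\alpha})$ for every $\alpha\ge1$ [12].

For the fault–tolerant problem with non-increasing weights, the factor 2.408 of [10] was improved to 2.076 in [20] and to 1.725 in [5]. For arbitrary weights, [11] obtains 3.16 using knapsack cover inequalities. Kumar and Raichel [15] study the $k$-median version of the $r$-th closest facility objective. We know of no earlier hardness result for our problem beyond those inherited from the classical one.

Our reduction uses several known devices:

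- The distances 1 and 3 come from [9].
- The many-prover test with random set systems comes from Feige [8]. It was extended to multiple coverage in [2] and to concave coverage functions in [3]. The coverage function we need is not concave.
- The smoothing of label cover is due to Khot [14].
- Padding requirements with spare facilities appears in [18].

## 3 Constructing a Hard Instance

A *label cover* instance is a bi-regular bipartite graph $(V,U,E)$ with a map $\pi_e:\Sigma_V\to\Sigma_U$ on each edge. A labeling of the vertices satisfies $e=(v,u)$ if $\pi_e$ maps the label of $v$ to the label of $u$. We may assume $|V|\ge2$.

**Proposition 3.1** [1, 17, 8] *For every $\eta>0$ there are finite alphabets $\Sigma_V,\Sigma_U$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than an $\eta$ fraction.*

Fix integers $K\ge r\ge1$ and a finite list of *types* $(s,x,w)$. Here $s\in[r]=\{1,\dots,r\}$, and $x\ge1$ and $w\ge0$ are rational. The demand points of such a type will have total demand $w$. Each will need $s$ facilities beyond its spare ones, and the planted solution will provide these for a $1/x$ fraction of the demand.

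**Definition 3.1** *With sums ranging over the types, and for integers $N\ge0$, let*

$$Y=\sum w\Big(3-\frac2x\Big),\qquad \varphi(N)=\frac NK+\sum w\Big(1+2\Pr\Big[\mathrm{Bin}\Big(N,\frac s{xK}\Big)<s\Big]\Big),\qquad Z=\min_N\varphi(N).$$

Fix $\delta\in(0,1)$ and an integer $\Lambda\ge\max(1,KZ)$. Choose an integer $T$ and $\eta>0$ so that $K^2\Lambda^2(\eta+1/T)\le\delta$. We transform a label cover instance with this $\eta$ as follows.

- **Step A – Facilities:** There is a facility $(k,\mathbf v,\mathbf a)$ for each $k\in[K]$, $\mathbf v\in V^T$ and $\mathbf a\in\Sigma_V^T$. There are also $r-1$ *spare* facilities. Every facility costs $1/(K|V|^T)$.

- **Step B – Tests:** A random *test* $\tau$ picks a position $\ell\in[T]$, a *context* consisting of a vertex of $V$ for each other position, a vertex $u\in U$, and then $K$ edges $e_1,\dots,e_K$ at $u$. All choices are uniform and independent. Let $\mathbf v^k\in V^T$ be the context with the $V$-endpoint of $e_k$ inserted at position $\ell$. By bi-regularity, $\mathbf v^k$ is uniform in $V^T$ and independent of $\ell$.

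  The test *sees* all facilities of the form $(k,\mathbf v^k,\mathbf a)$. The *signature* of such a facility consists of $\pi_{e_k}(a_\ell)$ and the entries of $\mathbf a$ outside position $\ell$.

- **Step C – Demand Points:** A random *pattern* $H$ of type $(s,x,w)$ assigns a set $H(\sigma)\subseteq[K]$ to each possible signature $\sigma$, independently. With probability $1/x$ this set is a uniform $s$-subset of $[K]$, and otherwise it is empty. For every type, test $\tau$ and pattern $H$, we create a demand point with requirement $r$ and demand $w\Pr[\tau]\Pr[H]$.

- **Step D – Distances:** This demand point is at distance 1 from the first $r-s$ spare facilities. It is also at distance 1 from each facility $(k,\mathbf v^k,\mathbf a)$ seen by $\tau$ whose signature $\sigma$ has $k\in H(\sigma)$. It is at distance 3 from all other facilities. Any two facilities, and any two demand points, are at distance 2.

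These distances form a metric, and the result is a simple $r$-instance. Since all parameters are constants, the construction takes polynomial time.

**Lemma 3.2** *If some labeling satisfies all edges, there is a solution $O$ with $F(O)\le1+\delta$ and $C(O)\le Y$.*

**Proof:** Open the spare facilities. For every $k$ and $\mathbf v$, open the facility $(k,\mathbf v,\mathbf a)$ in which $\mathbf a$ lists the labels of $\mathbf v$. The cost is at most $1+|V|^{-T}\le1+\delta$.

Each test sees one open facility for each $k$, and all of these have the same signature $\sigma$. When $H(\sigma)$ is nonempty, the demand point has $s+(r-s)$ open facilities at distance 1. This happens with probability $1/x$. In every other case the distance paid is at most 3. ■

For the opposite case, fix a solution $S$ and let $N_\tau$ be the number of open facilities seen by $\tau$. Call $\tau$ *bad* if $N_\tau\le\Lambda$ and two of these facilities have the same signature.

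**Lemma 3.3** *If no labeling satisfies more than an $\eta$ fraction of the edges, a random test is bad with probability at most $\delta$.*

**Proof:** There are two ways in which signatures can coincide.

*Case 1: The two facilities have the same index $k$.* Condition on $\mathbf v^k$. The test can be bad only if at most $\Lambda$ facilities $(k,\mathbf v^k,\mathbf a)$ are open. Two distinct vectors $\mathbf a$ have the same signature only if $\ell$ is the only position where they differ. This has probability at most $1/T$. Over all $k$ and all pairs, this case has probability at most $K\Lambda^2/T$.

*Case 2: The indices are $k\ne k'$.* Fix $k,k'$, and condition on $\ell$ and the context. For $v\in V$, let $\mathbf v$ be the context with $v$ inserted. Let $Q(v)$ be the set of entries $a_\ell$ of the open facilities $(k,\mathbf v,\mathbf a)$, or the empty set if there are more than $\Lambda$ such facilities. Define $Q'(v)$ in the same way from $k'$. Let $P$ be the probability that the edges $e_k=(v,u)$ and $e_{k'}=(v',u)$ satisfy

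$$\pi_{e_k}(Q(v))\cap\pi_{e_{k'}}(Q'(v'))\ne\emptyset .$$

A test that is bad on account of $k$ and $k'$ has this property.

Now label each $v$ with a random element of $Q(v)$. Label each $u$ by choosing a random edge $e'=(v',u)$ and applying $\pi_{e'}$ to a random element of $Q'(v')$. Use arbitrary labels when the sets are empty. In expectation this satisfies at least a $P/\Lambda^2$ fraction of the edges, so $P\le\Lambda^2\eta$. Over all $k,k'$, this case has probability at most $K^2\Lambda^2\eta$.

The two bounds sum to at most $\delta$. ■

**Lemma 3.4** *If $\alpha+\beta Y<Z$, it is NP-hard to find an $(\alpha,\beta)$-approximation on simple $r$-instances.*

**Proof:** Suppose no labeling satisfies more than an $\eta$ fraction of the edges, and let $S$ be any solution. Since each $\mathbf v^k$ is uniform, $\mathbb E[N_\tau/K]$ is the cost of the open facilities other than the spare ones. Hence

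$$F(S)+C(S)\ge\mathbb E_\tau\Big[\frac{N_\tau}K+\sum w\;\mathbb E_H\,c_j^{(r)}(S)\Big],$$

where $j$ is the demand point given by the type, $\tau$ and $H$.

If $N_\tau>\Lambda$, the bracket is at least $Z$. Suppose instead that the $N_\tau$ open facilities have distinct signatures. Then each of them is at distance 1 from $j$ independently, with probability $s/(xK)$. If fewer than $s$ of them are, $j$ pays distance 3. The bracket is therefore at least $\varphi(N_\tau)\ge Z$.

All remaining tests are bad, so by Lemma 3.3 every solution costs at least $(1-\delta)Z$. In the case of Lemma 3.2, an $(\alpha,\beta)$-approximation costs at most $\alpha(1+\delta)+\beta Y$. For small $\delta$ this distinguishes the two cases. ■

## 4 The Lower Bounds

It remains to choose the types. One family of choices, with two parameters, gives all our bounds for large $r$.

### 4.1 Choosing the Types

For $1\le p<q$, define

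$$I=\int_p^q(1-e^{p-x})\,dx,\qquad J=\int_p^q\frac{1-e^{p-x}}x\,dx,\qquad Y^*=\frac{e^p}2+\frac{3I}2-J.$$

**Lemma 4.1** *Suppose that*

$$\alpha+(\beta-1)Y^*<p+1+J.\tag{1}$$

*Then for every sufficiently large constant $r$, it is NP-hard to find an $(\alpha,\beta)$-approximation on simple $r$-instances.*

**Proof:** By continuity we may assume that $p$ and $q$ are rational. Let $p=x_0<x_1<\dots<x_m=q$ be equally spaced. We set $K=r$ and use the types $(1,1,w_0)$ and $(r,x_t,w_t)$ for $t\in[m]$, where

$$w_0=\frac{e^p}2,\qquad w_t=\frac12\int_{x_{t-1}}^{x_t}(1-e^{p-x})\,dx .$$

The value $Y$ does not depend on $r$, and it tends to $Y^*$ as $m$ grows.

We first bound an idealized version of $\varphi$. For real $\gamma\ge0$, let

$$h(\gamma)=\gamma+w_0(1+2e^{-\gamma})+\sum_{t=1}^m w_t\big(1+2\cdot\mathbf 1[\gamma<x_t]\big).$$

Let $\bar\gamma$ be the point of $[p,q]$ closest to $\gamma$. The function $\gamma+e^{p-\gamma}$ decreases up to $p$ and increases afterwards. Thus

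$$\gamma+2w_0e^{-\gamma}\ge p+1+\int_p^{\bar\gamma}(1-e^{p-x})\,dx .$$

By the choice of the $w_t$, we also have

$$\sum_{t\ge1:\,x_t>\gamma}2w_t\ge\int_{\bar\gamma}^q(1-e^{p-x})\,dx .$$

The remaining terms of $h$ sum to $w_0+I/2$. Adding up gives $h(\gamma)\ge Y^*+p+1+J$.

By (1), we can therefore fix $m$ so that $\alpha+\beta Y<\inf h$. This stays true when the weights are replaced by close enough positive rationals, since $Y$ and $h$ change by at most three times the total change in weight. Choose $\xi\in(0,1)$ with $\alpha+\beta Y<(1-\xi)\inf h$, and take any $r\ge\xi^{-3}$.

Given $N$, put $\gamma=N/((1-\xi)r)$. We compare $\varphi(N)$ with $h(\gamma)$ term by term.

- The first term of $\varphi(N)$ is $(1-\xi)\gamma$.
- For the type $(1,1,w_0)$, the probability in $\varphi(N)$ is $(1-1/r)^N\ge e^{-N/(r-1)}\ge e^{-\gamma}$.
- For a type $(r,x_t,w_t)$ with $\gamma<x_t$, the variable $\mathrm{Bin}(N,1/x_t)$ has mean below $(1-\xi)r$ and variance below $r$. By Chebyshev's inequality, it reaches $r$ with probability at most $1/(\xi^2r)\le\xi$.

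So $\varphi(N)\ge(1-\xi)h(\gamma)$ for every $N$, and Lemma 3.4 applies. ■

### 4.2 The Approximation Ratio

**Theorem 4.1** *For every sufficiently large constant $r$, fault–tolerant facility location is NP-hard to approximate within a factor of 1.468 on simple $r$-instances.*

**Proof:** For $\alpha=\beta=1.468$, condition (1) reads $0.468\,(1+Y^*)<p+J$. Take $p=1.35$ and $q=2.1$. Then $e^p/2<1.9288$ and $I=e^{-0.75}-0.25<0.2224$.

The second derivative of the integrand of $J$ has the sign of $2e^{x-p}-x^2-2x-2$. This is negative on $[p,q]$, so the trapezoid rule gives a lower bound on $J$. With step $0.15$ it gives

$$J\ge0.15\,\big(0.0928+0.1570+0.2013+0.2313+\tfrac12\cdot0.2512\big)>0.121 .$$

Hence $Y^*<2.1414$, and $0.468\cdot3.1414<1.471<p+J$. ■

### 4.3 The Tradeoff Between the Two Costs

The separation from the classical problem does not depend on a numerical computation, and it holds along the whole tradeoff curve.

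**Theorem 4.2** *For every $\alpha\ge1$ there is a $\beta>1+2e^{-\alpha}$ such that, for every sufficiently large constant $r$, finding an $(\alpha,\beta)$-approximation on simple $r$-instances is NP-hard.*

**Proof:** The minimum of $e^\alpha-3\alpha+2$ is $5-3\ln3>0$. We can thus take $p=\alpha$ and $q>p$ with $3q-2<e^\alpha$. Since $I\le qJ$ and $J>0$,

$$\alpha+2e^{-\alpha}Y^*=p+1+e^{-\alpha}(3I-2J)\le p+1+e^{-\alpha}(3q-2)J<p+1+J.$$

So (1) holds for $\beta=1+2e^{-\alpha}$, and hence for some larger $\beta$. ■

**Theorem 4.3** *Fix $0<\epsilon\le e^{-2}$ and let $L=\ln(1/\epsilon)$. For every sufficiently large constant $r$, finding a $(2L-\ln L-2,\;1+\epsilon)$-approximation on simple $r$-instances is NP-hard.*

**Proof:** Take $p=L$ and $q=1/\epsilon$. Then $Y^*\le2/\epsilon$, so the left side of (1) is at most $2L-\ln L$. Also $J>\ln(q/p)-1/p\ge L-\ln L-1$, so the right side exceeds $2L-\ln L$. ■

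### 4.4 A Single Backup

At $\alpha=1$ the classical problem admits $\beta=1+2/e=1.735\ldots$. Paying for the second closest facility already rules this out.

**Theorem 4.4** *For $\beta<1+6/e^2=1.812\ldots$, finding a $(1,\beta)$-approximation on simple 2-instances is NP-hard.*

**Proof:** Use $r=2$ and the single type $(2,1,w)$, so that $Y=w$. First let $w=e^2/8$, and put

$$h(\gamma)=\gamma+w\big(1+2(1+2\gamma)e^{-2\gamma}\big).$$

The derivative $1-\gamma e^{2-2\gamma}$ is positive, then negative, and positive again for $\gamma>1$. The minimum of $h$ is therefore the smaller of $h(0)=3w$ and $h(1)=w+7/4$, which is $w+7/4<3$.

For $N>3K$ we have $\varphi(N)>3$. For $N\le3K$, the total variation distance between $\mathrm{Bin}(N,2/K)$ and the Poisson law with the same mean is at most $N(2/K)^2\le12/K$. Thus $\varphi(N)\ge h(N/K)-24w/K$, and so $Z\ge w+7/4-24w/K$.

The hypothesis on $\beta$ says that $1+\beta w<w+7/4$. Take $K$ large, replace $w$ by a close rational, and apply Lemma 3.4. ■

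## 5 A Matching Algorithm

We now show that Theorem 4.3 is tight up to an additive constant. The algorithm first solves a linear relaxation, and then rounds it on top of a cheap fallback solution. The fallback comes from the following result.

**Proposition 5.1** [11] *For some absolute constant $\kappa$, fault–tolerant facility location with arbitrary non-negative weights has a polynomial-time factor $\kappa$ approximation algorithm.*

Fix an integer $n\ge e^8$, to be chosen later. Put $\lambda=\lceil\ln n\rceil\ge8$ and

$$\mu=\big\lceil\lambda+17+\ln(8n/\lambda)\big\rceil=2\ln n-\ln\ln n+O(1).$$

### 5.1 Phase 1: The Relaxation

We use a compact form of the knapsack cover relaxation of [11]. Let $B_j(t)=\{i:c_{ij}\le t\}$ and $R_j=\max_i c_{ij}$. The variable $y_i\in[0,1]$ indicates that $i$ is open. The variable $z_j^{(r)}(t)\in[0,1]$ indicates that $B_j(t)$ contains at least $r$ open facilities.

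$$\text{Minimize}\quad\mu\sum_if_iy_i+\sum_{j,r}w_j^{(r)}\int_0^{R_j}\big(1-z_j^{(r)}(t)\big)\,dt$$

$$\sum_{i\in B_j(t)}\min\big\{y_i,\,z_j^{(r)}(t)\big\}\;\ge\;r\,z_j^{(r)}(t)\qquad\forall j,r,t.$$

We need one variable $z_j^{(r)}(t)$ for each distinct ball $B_j(t)$, and each minimum can be replaced by an auxiliary variable. This is therefore a linear program of polynomial size. Its optimum is at most $\mu F(O)+C(O)$ for every solution $O$. Let $(y,z)$ attain the optimum.

Fix $j,r,t$ and abbreviate $B=B_j(t)$ and $z=z_j^{(r)}(t)$. Each facility contributes at most $z$ to the constraint, which gives:

**Proposition 5.2** *For every $A\subseteq B$, we have $\sum_{i\in B\setminus A}y_i\ge(r-|A|)\,z$.*

### 5.2 Phase 2: Rounding

The output is $S=S_0\cup S_1\cup S_2$. The sets $S_1$ and $S_2$ answer the two kinds of demand points in the lower bound. The random choice of scale in Step C follows [19, 10].

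- **Step A – The Fallback:** Divide all weights by $n$ and apply Proposition 5.1 to get $S_0$. For every solution $O$,
$$F(S_0)+C(S_0)/n\le\kappa\big(F(O)+C(O)/n\big).\tag{2}$$

- **Step B – A Fixed Scale:** Put each $i$ in $S_1$ independently, with probability $\min\{1,\lambda y_i\}$.

- **Step C – A Random Scale:** Choose $\theta$ uniformly from $\{1/n,2/n,\dots,1\}$. If $\theta>8/\lambda$, let $S_2=\emptyset$. Otherwise, put every $i$ with $y_i\ge\theta/16$ in $S_2$, and add each other $i$ independently with probability $y_i/\theta$.

**Lemma 5.3** *For every facility $i$, $\Pr[i\in S_1\cup S_2]\le\mu y_i$.*

**Proof:** Step B contributes at most $\lambda y_i$. The event $\theta\le16y_i$ has probability at most $16y_i$. The remaining contribution is at most $\sum_{1\le m\le8n/\lambda}y_i/m\le(1+\ln(8n/\lambda))\,y_i$. ■

The analysis of Step C must not lose a constant factor in the success probability, since that would change the leading term of $\mu$. The next lemma avoids such a loss. Its proof adapts the unbiasedness argument for priority sampling of Duffield, Lund and Thorup [7].

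**Lemma 5.4** *Let $k\ge1$ be an integer, and let $b_i\in[0,1/4]$ be finitely many numbers with $\sum_ib_i\ge k$. Define priorities $P_i=b_i/U_i$, where the $U_i$ are independent and uniform in $(0,1)$. If $\Theta$ is the $k$-th largest priority, then $\mathbb E\min\{\Theta,4\}\ge1$.*

**Proof:** By decreasing the $b_i$ and discarding zeros, we may assume that they are positive and sum to $k$. There are then at least $4k$ of them, and ties have probability zero. Let $M=\min\{\Theta,4\}$.

If $k=1$, then $\mathbb E M\ge\Pr[\Theta\ge1]+\Pr[\Theta\ge2]\ge(1-e^{-1})+(1-e^{-1/2})>1$.

Let $k\ge2$. Let $M_i$ be the smaller of 4 and the $(k-1)$-th largest priority other than $P_i$. Since $M_i$ is independent of $U_i$,

$$\mathbb E\big[\max\{b_i,M_i\}\,\mathbf 1[P_i>M_i]\big]=b_i .$$

Whenever $P_i>M_i$, we have $M_i=M$. Let $X$ be the number of priorities above 4. At most $k-1+(X-k+1)^+$ priorities exceed $M$. Summing over $i$, and using $\max\{b_i,M\}\le\max\{1/4,M\}\le4$, we get

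$$k\le(k-1)\Big(\mathbb EM+\tfrac14\Pr[\Theta<\tfrac14]\Big)+4\,\mathbb E(X-k+1)^+ .$$

The number of priorities that are at least $1/4$ has mean $4k$ and variance at most $4k$. By Chebyshev's inequality, $\Pr[\Theta<1/4]\le4/(9k)$. Next, $X$ is a sum of independent indicators with mean $k/4$, so

$$\mathbb E(X-k+1)^+\le\mathbb E\binom Xk\le\frac{(k/4)^k}{k!}\le\frac18 .$$

The last step holds because the fraction equals $1/8$ at $k=2$ and decreases in $k$. It follows that $(k-1)\,\mathbb EM\ge k-\frac19-\frac12>k-1$. ■

**Lemma 5.5** *With probability at least $z-4/n$, the set $S_1\cup S_2$ contains at least $r$ facilities of $B$.*

**Proof:** We may assume $z>0$.

*Case 1: $z\ge2/\lambda$.* The set $A=\{i\in B:\lambda y_i\ge1\}$ is contained in $S_1$. We are done unless $k=r-|A|\ge1$. Let $s=\lambda z\ge2$. By Proposition 5.2, $X=|S_1\cap(B\setminus A)|$ has mean at least $ks$. If $k=1$, then $\Pr[X<k]\le e^{-s}$. If $k\ge2$, then

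$$\Pr[X<k]\le s^k\,\mathbb E\,s^{-X}\le(se^{1-s})^k\le(se^{1-s})^2\le4e^{-s},$$

because $se^{1-s}\le1$ and $s^2e^{2-s}\le4$.

The convex function $z+4e^{-\lambda z}$ is below 1 at $z=2/\lambda$, and is at most $1+4/n$ at $z=1$. The failure probability is therefore at most $1-z+4/n$.

*Case 2: $z<2/\lambda$.* Let $A=\{i\in B:y_i\ge z/4\}$ and $k=r-|A|$. Suppose that $\theta\le4z$, which implies $\theta<8/\lambda\le1$. Then $A\subseteq S_2$, and each $i\in B\setminus A$ joins $S_2$ independently with probability at least $\min\{1,y_i/\theta\}$.

Let $g(\theta)$ be the probability of picking at least $k$ facilities from $B\setminus A$ when exactly these probabilities are used. Since $g$ is non-increasing and at most 1, the success probability is at least

$$\frac1n\sum_{1\le m\le4zn}g(m/n)\ge\int_0^{4z}g(\theta)\,d\theta-\frac1n .$$

If $k\le0$, the integral is $4z$. Otherwise, Proposition 5.2 lets us apply Lemma 5.4 to $b_i=y_i/z$ for $i\in B\setminus A$. We have $g(\theta)=\Pr[z\Theta\ge\theta]$, so the integral equals $z\,\mathbb E\min\{\Theta,4\}\ge z$. ■

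**Theorem 5.1** *Fix $0<\epsilon\le e^{-2}$ and let $L=\ln(1/\epsilon)$. Metric fault–tolerant facility location with arbitrary requirements and non-negative weights has a polynomial-time $(2L-\ln L+O(1),\;1+\epsilon)$-approximation algorithm, where $O(1)$ is an absolute constant.*

**Proof:** Since $S$ contains $S_0$, it is a solution, and $c_j^{(r)}(S)\le c_j^{(r)}(S_0)\le R_j$. By Lemma 5.5,

$$\mathbb E\,c_j^{(r)}(S)=\int_0^{c_j^{(r)}(S_0)}\Pr\big[|S\cap B_j(t)|<r\big]\,dt\le\int_0^{R_j}\big(1-z_j^{(r)}(t)\big)\,dt+\frac4n\,c_j^{(r)}(S_0).$$

With Lemma 5.3, this bounds the expected cost of $S$ by the optimum of the relaxation plus $F(S_0)+4C(S_0)/n$. By (2), for every solution $O$ this is at most

$$(\mu+4\kappa)\,F(O)+(1+4\kappa/n)\,C(O).$$

Setting $n=\lceil\max\{e^8,4\kappa/\epsilon\}\rceil$ gives the stated factors.

To remove the randomness, try all $n$ values of $\theta$. For fixed $\theta$ the facilities are opened independently. The distribution of each $|S\cap B_j(t)|$, and hence the expected cost, can then be computed by dynamic programming. The method of conditional expectations finds a solution whose cost is at most this expectation. ■

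### 5.3 Greedy Improvement Revisited

For comparison, we recall what the scaling argument of [6] gives for non-increasing weights. Fix a solution with costs $F^*$ and $C^*$, and suppose $C(S_0)>F^*+C^*$. Lemma 4.8 of [10] says that greedily adding facilities to $S_0$ ends with total cost at most

$$F(S_0)+F^*+C^*+F^*\ln\frac{C(S_0)-C^*}{F^*}.$$

By (2) and the inequality $\ln t\le\ln n+t/n-1$, this is at most $(\ln n+\kappa)F^*+(1+\kappa/n)C^*$. If $C(S_0)\le F^*+C^*$, then $S_0$ already meets that bound.

Non-increasing weights therefore admit a $(\ln(1/\epsilon)+O(1),\,1+\epsilon)$-approximation. The derivation uses the order of the weights only through the greedy lemma. By Theorem 4.3, no polynomial-time procedure can provide that lemma's guarantee for arbitrary weights, unless P = NP.

We do not know the exact best single ratio for arbitrary weights. Our lower bounds also rely on weights that increase, so they do not raise the bound of 1.463… for the non-increasing case.
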